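# WEISFEILER–LEMAN FOR PLANE GRAPHS: DIMENSION TWO IS COMPLETE ON THE SPHERE AND ON NO OTHER SURFACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what the two-dimensional Weisfeiler–Leman test on rotation structures, 2-TWL$^{\mathcal R}$, can tell about a graph embedded on the sphere. The test is known to confuse the plane cube with a cube on the torus. We ask whether it ever confuses two plane graphs, and which plane graphs behave like the cube. We prove three results. (i) The test distinguishes all non-equivalent plane graphs, and its colors on oriented edges are exactly the automorphism orbits. (ii) A plane graph is confused with at most one other embedded graph. That graph arises by reversing the cyclic orders at an explicitly characterized set of vertices, and it can be an embedding of maximum genus. (iii) Every oriented surface other than the sphere carries two non-equivalent embedded graphs that the test confuses.

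## 1 INTRODUCTION

We study the expressivity of 2-TWL$^{\mathcal R}$, the Weisfeiler–Leman (WL) test that colors pairs of vertices and reads an embedding through the cyclic order of the neighbors of each vertex. De Santis et al. (2026) build their Topological Graph Network on this test. They show that it identifies embedded trees, that it fails on a plane and a toroidal embedding of the cube, and that dimension three is complete. They leave the power of dimension two open.

Their counterexample changes the surface, which suggests a question. *Does the test still fail when both graphs lie on the sphere, and how exceptional is the cube?*

We answer both parts. We (i) prove that 2-TWL$^{\mathcal R}$ is complete on the sphere. In particular, it separates every chiral plane graph from its mirror image. We (ii) characterize all embedded graphs, of any genus, that the test confuses with a given plane graph. There is at most one, and there is none unless the plane graph has dihedral or polyhedral rotational symmetry. We (iii) show that completeness fails on every other oriented surface. Table 1 compares these results with what was known.

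Table 1: The power of 2-TWL$^{\mathcal R}$.

| Embedded graphs compared | De Santis et al. (2026) | This paper |
|---|---|---|
| Both plane | Complete on trees | Complete (Theorem 4.1) |
| One plane, one arbitrary | Fails on the cube | All failures characterized (Theorem 5.2) |
| Both of genus $g\ge1$ | Three computed failures | Fails for every $g$ (Theorem 5.5) |

Sections 2 and 3 cover earlier work and notation. Section 4 treats pairs of plane graphs, Section 5 brings in the other surfaces, and Section 6 lists open problems. Full proofs are in the appendices.

## 2 RELATED WORK

**WL on embedded graphs.** Grohe & Verbitsky (2006) encoded rotation systems by a ternary relation and showed that dimension four is complete. De Santis et al. (2026) lowered this to three by tracing words in the rotation system while one pebble stays on an anchor. Our Appendix A adapts their idea to situations where the colors save one pebble. Their experiments also found three indistinguishable pairs of equal genus, including the toroidal embeddings of $K_7$ that we reuse in genus one.

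**WL on abstract planar graphs.** Kiefer et al. (2019) bounded the WL dimension of planar graphs by three. Following Kiefer & Neuen (2022) and Li et al. (2026), García et al. (2026) proved that it is two. Their theorem recovers the abstract graph but does not compare its embeddings, of which there can be exponentially many. The cube shows that the same statement is false for rotation structures. We do not use their theorem.

**Techniques.** We use the classification by Kiefer & Neuen (2022) of planar graphs with one edge color. Our Lemma B.1 is an embedded counterpart of their connectivity result for color classes in 3-connected graphs. Gram matrices determined by WL colors are a main tool of García et al. (2026), and reconstruction of points up to reflection appears in Delle Rose et al. (2023). We use both ideas on a short list of symmetric graphs. Our examples in higher genus are voltage constructions (Gross & Tucker, 1987).

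## 3 BACKGROUND

**Maps.** A *map* $M=(G,\pi)$ is a finite connected simple graph with at least one edge, together with a cyclic permutation $\pi_v$ of the neighbors of each vertex $v$. Maps encode cellular embeddings on closed oriented surfaces (Edmonds, 1960). A map is *plane* if its genus is zero. Isomorphisms and automorphisms commute with $\pi$, so they preserve orientation.

A *dart* is an ordered pair of adjacent vertices. A *corner at $v$* is a triple $(u,v,w)$ with $w=\pi_v(u)$, and $(u,w)$ are its *ends*. For a vertex set $A$, the map $M^A$ is obtained by inverting $\pi_v$ for all $v\in A$.

**The test.** The atomic type $\mathrm{atp}$ of a tuple records the equalities, edges and corners among its entries. The test 2-TWL$^{\mathcal R}$ starts from $c^{(0)}(u,v)=\mathrm{atp}(u,v)$ and refines $c^{(t)}(u,v)$ by the multiset
$$\{\!\{(\mathrm{atp}(u,v,z),\,c^{(t)}(u,z),\,c^{(t)}(z,v)):z\in V\}\!\}.$$
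We run it with shared color names on the maps being compared and write $c$ for the jointly stable coloring. Thus, if $c(u,v)=c(u',v')$, there is a bijection $z\mapsto z'$ between the vertex sets with
$$\mathrm{atp}(u,v,z)=\mathrm{atp}(u',v',z'),\qquad c(u,z)=c(u',z'),\qquad c(z,v)=c(z',v').\tag{1}$$
We write $M\equiv M'$ if the multisets of colors agree. By (1), one common color suffices for this. We call $M'$ a *twin* of $M$ if $M\equiv M'$ and $M\not\cong M'$.

A *class* is a color class of vertices under $c(v,v)$. The *colors of a triple* are the colors of its pairs. A property of pairs is *visible* if it depends only on their color. By (1), converses, Boolean combinations and compositions of visible relations are visible. So are counts of intermediate vertices, and distances in visible graphs.

**Theorem 3.1** (Kiefer & Neuen 2022, Theorem 3.1 of the full version)**.** *Let $S$ be a connected planar graph, directed or undirected, of minimum degree at least 3. If all arcs of $S$ have the same 2-WL color, then its underlying graph is that of a Platonic solid, the cuboctahedron, the icosidodecahedron, the rhombic dodecahedron or the rhombic triacontahedron.*

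These nine graphs are 3-connected and mirror-symmetric. Hence they and their full subdivisions each have one plane embedding up to isomorphism (Whitney, 1932).

## 4 COMPLETENESS ON THE SPHERE

In this section we state our first main result and outline its proof.

**Theorem 4.1** (2-TWL$^{\mathcal R}$ is complete on plane maps)**.** *Let $d$ and $d'$ be darts of plane maps $M$ and $M'$. Then $c(d)=c(d')$ if and only if some isomorphism $M\to M'$ sends $d$ to $d'$. In particular,*
$$M\equiv M'\iff M\cong M'.$$

The proof starts from an observation valid on every surface. By (1), rotating a dart around its tail and reversing a dart both induce permutations of the dart colors. By connectivity, all dart colors therefore occur the same number $N$ of times. Moreover, the colors around a vertex $v$ consist of $r(v)$ repetitions of a sequence of distinct colors.

We call $r(v)$ the *order* of $v$. The vertex is *free* if $r(v)=1$ and a *pivot* otherwise. Only adjacent pivots can cause the test to fail.

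**Proposition 4.2.** *Let $M$ be a map of any genus in which every corner contains a free vertex. If a dart $d$ of $M$ has the same color as a dart $d'$ of any map $M'$, then some isomorphism $M\to M'$ sends $d$ to $d'$.*

We therefore define the *core* $K$ of $M$ to consist of the edges between pivots, with their endpoints and the induced cyclic orders $\kappa_v$. On the sphere, the possible cores form a short list.

**Definition 4.3** (Standard graphs)**.** Tile the unit sphere by reflecting a triangle with angles $\pi/r_1,\pi/r_2,\pi/r_3$ in its sides. Up to order, $(r_1,r_2,r_3)$ is $(2,2,n)$ with $n\ge2$, or $(2,3,3)$, $(2,3,4)$ or $(2,3,5)$. Let $W$ be the reflection group and $\Gamma$ its rotation subgroup. Let $P_i$ be the orbit of the $i$-th vertex. For $i\ne j$, let $E_{ij}$ be the set of sides joining $P_i$ to $P_j$. Let $E_{ii}$ join the $P_i$-vertex of each tile to its mirror image in the opposite side. Up to renumbering, a *standard graph* is

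- (I) a nonempty union of $E_{12}$, $E_{13}$ and $E_{23}$, or
- (II) for $r_2\ge3$, the graph $E_{11}$ together with any of the sets $E_{1j}$ with $j\in\{2,3\}$ and $r_j\ge3$.

Edges are drawn as shortest arcs.

**Theorem 4.4.** *A nonempty core of a plane map is a standard graph, and its dart colors are the $\Gamma$-orbits.*

We prove this by showing that each edge color of the core forms a connected graph, identifying one such graph, and adding the other colors one at a time. The rest of $M$ splits into pieces that lie in faces of $K$. Each piece can be reconstructed from a free vertex, and visible distances determine where it is attached. This yields Theorem 4.1. The details are in Appendices A and B.

## 5 BEYOND THE SPHERE

### 5.1 THE TWINS OF A PLANE MAP

By Theorem 4.1, any twin of a plane map has positive genus. The next definition describes how twins arise.

**Definition 5.1** (Switchable set)**.** A set $A$ of vertices of degree at least 3 is *switchable* if every corner $(u,v,w)$ with $v\in A$ satisfies the following.

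- (a) There is a corner $(w,v',u)$ with $v'\in A$ such that $v'$ is sent to $v$ by an automorphism fixing $u$, and also by an automorphism fixing $w$.
- (b) Every corner formed by $u,v,w$, in any order, is a corner at a vertex of $A$.

For example, each side of the bipartition of the cube is switchable, with $v'$ opposite to $v$ on a face. Reversing it gives the toroidal cube.

**Theorem 5.2.** *Let $M$ be a plane map and $M'$ any map. Then $M'\equiv M$ if and only if $M'\cong M^A$ for a switchable set $A$, possibly empty.*

**Corollary 5.3.** *A plane map has at most one twin up to isomorphism. It has none if its automorphism group is cyclic or trivial.*

Although the twin is unique, it can be as far from plane as the graph allows.

**Proposition 5.4.** *For every odd $n\ge3$, some plane map on $2n+2$ vertices has a twin of genus $n-1$. This is the maximum genus of the underlying graph.*

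Thus any model bounded by 2-TWL$^{\mathcal R}$ misjudges the genus of one of these two maps by at least $|V|/4-1$.

### 5.2 SURFACES OF POSITIVE GENUS

One might hope that fixing the surface always restores completeness. It does so only for the sphere.

**Theorem 5.5.** *For every $g\ge1$ there are two maps of genus $g$ that are twins of each other.*

Theorem 5.2 and Corollary 5.3 are proved in Appendix C. The examples are constructed in Appendix D.

## 6 CONCLUSIONS AND FUTURE WORK

The test 2-TWL$^{\mathcal R}$ is complete on an oriented surface exactly when that surface is the sphere, and the equivalence class of every plane map is now explicit. The dimension cannot be lowered, since both one-dimensional tests of De Santis et al. (2026) fail on plane pairs. We have not classified twins among maps of positive genus. It would be interesting to know whether their number is bounded in terms of the genus, and whether Theorem 4.1 holds for the count-free test.

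## A RESULTS ON ARBITRARY SURFACES

In this section $M\equiv M'$ are maps of any genus, possibly equal. A corner is *outer* if it contains a free vertex. Every other corner of $M$ is a corner of $K$. A corner of $K$ is *filled* if it is not a corner of $M$. A core vertex is *bare* if all its edges are in $K$.

**Lemma A.1.** *A triple $(u',v',w')$ with the colors of an outer corner $(u,v,w)$ is a corner.*

*Proof.* If $v$ is free, then $(v',w')$ and $(v',\pi'_{v'}(u'))$ have the same color and so coincide. If $u$ is free, (1) applied to $(u,w)$ gives a corner $(u',v'',w')$ with $c(u',v'')=c(u,v)=c(u',v')$. Hence $v''=v'$. The case of $w$ is symmetric. □

Let $\mathrm{Fix}(x)$ be the set of vertices $y$ such that no $z\ne y$ has $c(x,z)=c(x,y)$. If $x$ is free, this set contains $x$ and its neighbors. If $x'$ in $M'$ has the color of $x$, then $c(x',\psi(y))=c(x,y)$ defines a bijection $\psi\colon\mathrm{Fix}(x)\to\mathrm{Fix}(x')$.

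**Lemma A.2.**

1. *The bijection $\psi$ preserves all pair colors.*
2. *A vertex determined by its colors to the vertices of $\mathrm{Fix}(x)$ belongs to $\mathrm{Fix}(x)$.*
3. *If an outer corner has its middle vertex and one end in $\mathrm{Fix}(x)$, then it lies in $\mathrm{Fix}(x)$, and $\psi$ sends it to a corner.*

*Proof.* Let $y\in\mathrm{Fix}(x)$ and $c(x,z)=c(x',z')$. The bijection (1) for $(x,z)$ must send $y$ to $\psi(y)$, so $c(y,z)=c(\psi(y),z')$. This gives the first claim, and taking $x'=x$ gives the second. The third follows from these and Lemma A.1. □

*Proof of Proposition 4.2.* Apply the same sequence of rotations and reversals to $d$ and $d'$, so that $d=(x,y)$ with $x$ free and $d'=(x',y')$. The darts with both endpoints in $\mathrm{Fix}(x)$ include $d$. They are closed under reversal and, by Lemma A.2, under rotation. So $\mathrm{Fix}(x)=V$, and $\psi$ is the required isomorphism. □

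Link two outer corners if they share an edge outside $K$. A *patch* is a connected component under this relation. Every vertex outside $K$ lies in exactly one patch. A filled corner $(u,v,w)$ is divided into outer corners at $v$. These all lie in one patch, which also contains the free vertex $\pi_v(u)$. If $K\ne\varnothing$, every patch fills some corner, since $M$ is connected.

Let $x$ be a free vertex of a patch $B$. Applying Lemma A.2 along links shows that $B$ lies in $\mathrm{Fix}(x)$. Applying it to both $\psi$ and $\psi^{-1}$ shows that $\psi$ maps $B$ onto the patch of $x'$.

**Lemma A.3.** *For a corner $(u,v,w)$ of $K$, the color $c(v,u)$ determines whether the corner is filled and determines its colors. Every pair of color $c(u,w)$ forms the ends of a core corner with these colors.*

*Proof.* The corner is filled exactly when $x=\pi_v(u)$ is free, and $c(v,u)$ determines this. For an unfilled corner, both claims follow from (1). For a filled corner, apply (1) to $(v,u)$ or to $(u,w)$ to obtain a counterpart $x'$ of $x$. Then $\psi$ carries the outer corners between $u$ and $w$ to those of the required core corner. □

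Now let $K\neq\varnothing$, let $A$ be a set of bare vertices, and let $\varphi\colon K^A\to K'$ be an isomorphism onto the core of $M'$ that preserves dart colors. For each patch $B$, choose a corner $\gamma_B$ that it fills. Then $\varphi(\gamma_B)$ is a filled corner with the same colors. As above, there is a color-preserving map $\psi_B$ from $B$ onto a patch of $M'$ that agrees with $\varphi$ on $\gamma_B$.

**Lemma A.4** (Gluing)**.** *If every $\psi_B$ agrees with $\varphi$ on the core vertices of $B$, then $\varphi$ extends to an isomorphism $M^A\to M'$. The hypothesis holds if every patch fills only one corner.*

*Proof.* The maps $\varphi$ and $\psi_B$ combine to a map on vertices that sends corners of $M^A$ to corners of $M'$. The induced map on darts commutes with rotation and reversal. It is onto because $M'$ is connected, and hence bijective because the numbers of darts agree. If $B$ fills only $\gamma_B$, its core vertices are those of $\gamma_B$. □

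## B THE CORE OF A PLANE MAP

From here through Appendix C, $M$ is plane unless stated otherwise.

### B.1 FACTS ABOUT STANDARD GRAPHS

The following facts are read off from the tilings (see Coxeter, 1973). When $i,j,k$ appear together, they are distinct.

**(G1)** The set $E_{ij}$ consists of the closest pairs between $P_i$ and $P_j$, and $E_{ii}$ of the closest distinct pairs in $P_i$. The graph $E_{ii}$ is

- an antipodal pair if $r_j=r_k=2$;
- a regular polygon or a Platonic solid if exactly one of $r_j,r_k$ is 2;
- the octahedron, cuboctahedron or icosidodecahedron if $r_j,r_k\ge3$.

In the last case $r_i=2$, and we call $E_{ii}$ *medial*.

**(G2)** The darts of $E_{ij}$ leaving $P_i$ form one $\Gamma$-orbit, and so do the darts of a non-medial $E_{ii}$. The darts of a medial $E_{ii}$ form two orbits. These are the two orientations in which incoming and outgoing edges alternate at every vertex. Reflections in $W$ exchange them.

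**(G3)** The faces of $E_{12}$ are $2r_3$-gons centered at $P_3$. The faces of $E_{12}\cup E_{13}$ are quadrilaterals with trivial stabilizer in $\Gamma$. In type II, each absent $E_{1j}$ with $r_j\ge3$ leaves $r_j$-gons centered at $P_j$. All other faces are triangles with trivial stabilizer. Every face is bounded by an *isometric* cycle, meaning that distances along it equal distances in the graph. Indeed, either the graph is a cycle or a subdivided Platonic solid, or the face is an induced cycle of length at most five.

**(G4)** A corner $(u,v,w)$ has $\det(u,v,w)\ne0$ exactly when $v$ has degree at least 3. All these nonzero determinants have the same sign. At a vertex of $P_i$ with $r_i\ge3$, the edges are equally spaced.

### B.2 PROOF OF THEOREM 4.4

Write $a^*$ for the reverse of a dart color $a$, and $S_a$ for the graph formed by the edges that carry $a$. A *subcore* is a nonempty union of graphs $S_a\subseteq K$. Its vertex set is a union of classes, and its minimum degree is at least 2.

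**Lemma B.1.** *Every subcore $L$ is connected.*

*Proof.* Suppose not. Choose a component $C$ and a face $F$ of $C$ containing as many other components as possible. Then $F$ contains all the others. Otherwise, a component in another face of $C$ would have a face containing both $C$ and $F$.

Call a dart at $v\in V(L)$ *escaping* if it starts a path that has no inner vertex in $L$ and ends in a different component of $L$. This property is visible. Some $v\in C$, say in class $X$, has an escaping dart. Hence every vertex of $X\cap C$ has two escaping darts of the same color, and both point into $F$.

Let $a$ be a dart color of $L$ at $v$, and let $C_a\subseteq C$ be the component of $v$ in $S_a$. The two escaping darts are separated on both sides by $a$-darts. So every $X$-vertex of $C_a$ has two corners in the same face of $C_a$, and is therefore a cut vertex of $C_a$. But an end block of $C_a$ contains a cycle. This cycle has at least two $X$-vertices, since every edge has an endpoint in $X$. The block has at most one cut vertex, a contradiction. □

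**Lemma B.2.** *Every $S=S_a\subseteq K$ is standard, and its dart colors are the $\Gamma$-orbits.*

*Proof.* Let $a$ lead from class $X$ to class $Y$. If $X\ne Y$, the degrees of $S$ are the orders of $X$ and $Y$. If $X=Y$, the degree is $r(X)$ when $a=a^*$ and $2r(X)$ otherwise. The coloring $c$ refines the 2-WL coloring of any visible graph on a union of classes, so Theorem 3.1 is available.

*Case 1: $S$ is a cycle.* Then $S$ is $E_{12}$ for $(2,2,n)$ or $E_{11}$ for $(2,n,2)$.

*Case 2: $S$ has minimum degree at least 3.* Apply Theorem 3.1. If $X\ne Y$, then $S$ is the cube or a rhombic solid, that is, $E_{12}$ with $r_3=2$. If $X=Y$ and $a\ne a^*$, then $S$ is 4-regular with $a$ and $a^*$ alternating, so it is a medial $E_{11}$. If $a=a^*$, then $S$ is a Platonic $E_{11}$, a cuboctahedron or an icosidodecahedron.

*Case 3: $X$ has order $r\ge3$ and $Y$ has order 2.* Suppose first that $S$ has no 4-cycle. Suppressing $Y$ gives a simple $r$-regular graph whose darts all have one color. By Theorem 3.1, $S$ is a subdivided Platonic solid, which is $E_{12}$ with $r_2=2$, or a subdivided cuboctahedron or icosidodecahedron.

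Suppose instead that $S$ has a 4-cycle. By visibility, every $X$-vertex lies on one. Choose a disk bounded by a 4-cycle with the fewest $S$-vertices inside. An inner $X$-vertex would give a smaller such disk, and so would an inner $Y$-vertex with both neighbors on the boundary. Hence the disk is a face $v\,u\,\bar v\,w$ of $S$, with $v,\bar v\in X$.

Consider a core dart $(v,z)$ in this closed face. Either $z=\bar v$, or the vertices $x$ with $c(x,z)=c(v,z)$ are exactly $v$ and $\bar v$. Every core dart color at $X$ occurs among these darts. We can thus define the *far end* of any core dart $(x,z)$ with $x\in X$. It is $z$ if $z\in X$, and otherwise the unique $\bar x\ne x$ with $c(\bar x,z)=c(x,z)$.

The colors of a core corner determine whether its two darts have the same far end. They do in the chosen face, so by Lemma A.3 they do at every core corner at $X$. Since $S$ is connected, $|X|=2$. Hence $S=K_{2,r}$, which is $E_{12}$ for $(r,2,2)$.

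*The remaining graphs.* We must exclude the cuboctahedron and icosidodecahedron, subdivided or not, when $X$ has order 4. Some faces of $S$ then have three $X$-corners, and the others have four or five. All $X$-corners of $S$ contain the same sequence of dart colors.

If this sequence has no core color, Lemma A.3 gives the ends of all these corners one color. But the ends reveal the kind of face. In the unsubdivided graph, they are adjacent exactly in a triangle. In the subdivided graph, the number of vertices at $S$-distance two from both ends is three in a hexagon and two otherwise.

So every $X$-corner contains exactly one dart of some further core color $b$. If the heads of $b$-darts lie outside $S$, they partition the $X$-corners of each face into blocks of a fixed size at least 2. This size would divide both 3 and one of 4 and 5. Hence the $b$-edges are chords, $S$ is subdivided, and we consider a hexagonal face. There are three possibilities.

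- The heads lie in $Y$. Then the three chords are long diagonals, and they cross.
- $b=b^*$. Then the chords perfectly match three corners.
- The heads lie in $X$ and $b\ne b^*$. Then $S_b$ is a simple 8-regular planar graph.

All three are impossible. □

*Proof of Theorem 4.4.* Let $L\ne K$ be a standard subcore whose dart colors are the $\Gamma$-orbits, so that $|\Gamma|=N$. By Lemma B.2, it suffices to enlarge $L$.

Since $K$ is connected, it has a corner $(u,v,y)$ with $vu\in L$ and $vy\notin L$. Put $b=c(v,y)$, and let $F$ be the face of $L$ containing the edge $vy$. The $b$-darts are exactly the $\kappa$-successors of the darts in the orbit of $(v,u)$. By Lemma A.3, all these corners have the same colors.

*Case 1: $y\in V(L)$.* A vertex on an isometric cycle is determined by its distances to two adjacent vertices. The $L$-distances from $y$ to $u$ and $v$ are visible. Hence the $b$-darts form a $\Gamma$-orbit of chords.

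We go through the faces in (G3). In an $r_j$-gon of type II, any chord crosses a rotated copy of itself. The same holds in a face of $E_{12}$, unless the chord cuts off a single vertex. In that case we may number the classes so that $S_b=E_{11}$. In a face of $E_{12}\cup E_{13}$, we have $S_b=E_{23}$ or $S_b=E_{11}$. If $S_b=E_{11}$ and $E_{1j}\subseteq L$, then $r_j\ge3$, since otherwise the two faces at a $P_j$-vertex would contain parallel edges. Thus $L\cup S_b$ is standard.

*Case 2: $y\notin V(L)$.* Let $v_1,\dots,v_m$ be the tails of the $b$-darts in $F$. Here $m$ is the order of the stabilizer of $F$, and consecutive $v_i$ are a fixed number $\ell$ of steps apart. Let $u_i$ correspond to $u$, and choose the indexing so that $u_i$ follows $v_i$ on the way to $v_{i+1}$.

The heads of these darts partition the $v_i$ into non-crossing blocks of size $r=r(y)\ge2$. Suppose $r<m$. Then some block is an interval, say $v_1,\dots,v_r$ with head $y_1$. For $i\le r$, count the vertices $z$ with $c(z,y_1)=b$ at $L$-distance less than $\ell$ from $u_i$. By (G3), only $v_i$ and $v_{i+1}$ can contribute, and the count for $i=1$ exceeds the count for $i=r$ by one. This contradicts $c(u_1,y_1)=c(u_r,y_1)$.

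So $r=m\ge2$. Each face in the orbit of $F$ has one new vertex, which we place at its center. By (G3), $L\cup S_b$ is standard.

In both cases $b$ and $b^*$ are $\Gamma$-orbits. □

### B.3 PROOF OF THEOREM 4.1

Isomorphisms preserve colors, so only the converse needs proof. By Proposition 4.2, we may assume $K\ne\varnothing$. After applying the same rotations and reversals to both, we may assume that $d$ and $d'$ are core darts.

The colors determine $N$, the orders of the classes, and which classes each dart color joins. Since $\sum_i1/r_i=1+2/N$, these data and the reversal of colors determine the standard graph. (For a medial graph alone, $N\in\{12,24,60\}$ determines it.) So $K$ and $K'$ are the same standard graph with the same classes.

By (G2), their dart colors agree, except possibly for the orientation of a medial $E_{11}$. If some $E_{1j}$ is present, the color following its darts at $P_1$ fixes this orientation. For the cuboctahedron and icosidodecahedron alone, it is fixed by which corners have adjacent ends. For the octahedron alone, a quarter turn exchanges the two orientations. Hence some isomorphism $\varphi\colon K\to K'$ preserves dart colors. Composing with an element of $\Gamma$, we get $\varphi(d)=d'$.

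A patch $B$ lies in the face $F$ of $K$ that contains $\gamma_B=(u,v,w)$, and $\psi_B(B)$ lies in $\varphi(F)$. Both $\psi_B$ and $\varphi$ preserve core distances to $u$ and $v$. These distances determine a vertex of the face by (G3), so the two maps agree on the core vertices of $B$. Lemma A.4 finishes the proof. □

The proof shows that every element of $\Gamma$ extends to $M$. Since an automorphism is determined by the image of one dart, $\mathrm{Aut}(M)\cong\Gamma$ whenever $K\ne\varnothing$.

## C RESULTS ON TWINS

We regard core vertices as unit vectors, using Theorem 4.4.

**Lemma C.1.** *The inner product of two core vertices is visible.*

*Proof.* Suppose that $\Gamma$ is dihedral. For $(2,2,2)$, the classes are mutually orthogonal antipodal pairs. Otherwise, the core vertices on the equator form a regular polygon whose sides are core edges or ends of core corners. This polygon is visible by Lemma A.3, and distance along it determines the inner product. The poles, if present, form a separate class.

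Suppose that $\Gamma$ is polyhedral, with the classes numbered so that $K$ has type II, or equals $E_{12}$, or contains $E_{12}\cup E_{13}$. Then $E_{11}$ is visible. In the first case it lies in $K$. In the second it consists of the ends of the corners at $P_2$. In the third it consists of the distinct pairs with common neighbors in both $P_2$ and $P_3$.

For each of the seven polyhedra in (G1), the three coordinate functions span the eigenspace of the second largest adjacency eigenvalue. The Gram matrix of $P_1$ is a multiple of the projection onto this space. It is therefore a polynomial in the adjacency matrix, and so visible. Any other core vertex is a multiple of the sum of its neighbors in $P_1$, with a factor that depends only on its class. □

Consequently, a core vertex is determined by its colors to two linearly independent core vertices, up to reflection in their plane.

### C.1 SWITCHING IS NOT DETECTED

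Given $A$, call a triple *affected* if some ordering of it is a corner at a vertex of $A$. The *reverse* of $(u,v,w)$ is $(w,v,u)$.

**Lemma C.2.** *Let $M$ have any genus, and let $A$ be a set of vertices of degree at least 3 satisfying Definition 5.1(b). Suppose that for each affected triple $(x,y,z)$ there is exactly one $\bar z\ne z$ such that $(x,y,\bar z)$ is affected and has the same colors. Suppose also that replacing $z$ by $\bar z$ turns each corner on $\{x,y,z\}$ into the reverse of a corner. Then $M$ and $M^A$ receive the same coloring.*

*Proof.* Fix $(x,y)$, and put $\bar z=z$ for unaffected triples. Then $z\mapsto\bar z$ is an involution that preserves colors to $x$ and $y$. By (b), passing to $M^A$ reverses all corners on an affected triple, and it changes no other triple. So the atomic type of $(x,y,z)$ in $M^A$ equals that of $(x,y,\bar z)$ in $M$. The initial colorings agree, and by induction so do all aggregated multisets. □

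*Proof of Theorem 5.2, sufficiency.* Let $(u,v,w)$ be a corner with $v\in A$. Take $v'$ as in (a), with automorphisms $g$ fixing $u$ and $h$ fixing $w$. They send the corner $(w,v',u)$ to the corners $(gw,v,u)$ and $(w,v,hu)$. Hence
$$(u,v',w),\qquad (u,v,gw),\qquad (hu,v,w)\tag{2}$$
all have the colors of $(u,v,w)$, and each is the reverse of a corner at $A$. Since $\deg v\ge3$, we have $v'\ne v$, $gw\ne w$ and $hu\ne u$.

In particular, each of $u,v,w$ has two darts of equal color. This holds for every corner at $v$, so $v$ is a bare core vertex. By (G4), the vectors $u,v,w$ are independent. By Lemma C.1, the triples in (2) are the only ways to change one entry while keeping the colors. Lemma C.2 applies. □

### C.2 EVERY TWIN IS A SWITCHING

*Proof of Theorem 5.2, necessity.* Let $M'\equiv M$. By Proposition 4.2, we may assume $K\ne\varnothing$. For clarity, write $c'$ for the coloring of $M'$.

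*Step 1: identifying the core vertices.* We distinguish two cases.

*Case 1: the core vertices of some patch span the linear hull of $V(K)$.* Let $x$ be a free vertex of that patch. Lemmas C.1 and A.2 give $V(K)\subseteq\mathrm{Fix}(x)$. The darts inside $\mathrm{Fix}(x)$ are then closed under rotation across every corner, so $\mathrm{Fix}(x)=V$. We identify $V'$ with $V$ through $\psi$. Now $c'=c$, and the two maps have the same outer corners.

*Case 2: no patch does.* Then every patch fills exactly one corner, at a vertex of core degree 2. Indeed, if $K$ is a cycle, any corner spans its plane. Otherwise, a corner at a vertex of larger degree spans $\mathbb R^3$ by (G4). So do two corners at degree-2 vertices of one face, because they lie on different great circles.

Write the Gram matrix of $V(K)$, padded with zeros, as $\sum_bt_bX_b$, where $X_b$ is the indicator matrix of color $b$. By (1), the correspondence $X_b\mapsto X'_b$ preserves products, transposes and traces. So $\sum_bt_bX'_b$ is symmetric and has the same spectrum. It is therefore the Gram matrix of a placement of $V(K')$ at distinct unit vectors in $\mathbb R^3$.

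Choose independent $u,v\in V(K)$ whose plane is a mirror of every core class. If $K$ is a medial graph, take two orthogonal vertices. Otherwise take a non-medial edge. Move a pair $(u',v')$ of the same color onto $(u,v)$ by an orthogonal map. By (1), every vertex of $K'$ now lies at a vertex of $K$ of the same class, or at the mirror image of one. So the core classes coincide as point sets, and we identify them.

If a color comprises all pairs between two classes with a given inner product, then it is the same set of pairs in both maps. By (G1), (G2) and Lemma A.3, this applies to every non-medial $E_{ij}$ or $E_{ii}$ that consists of core edges or of ends of core corners. It also applies to the face diagonals when $K$ is the cube of type II.

A medial $E_{ii}$ consisting of such pairs carries two colors $b\ne b^*$. In $M$, each vertex has two outgoing $b$-arcs, and no directed $b$-path of length two lies on a great circle. Both properties pass to $M'$. So the $b$-arcs of $M'$ also alternate at every vertex. After composing the identification with a reflection in $W$ if necessary, the two orientations agree. In particular, $c'=c$ on all core darts.

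*Step 2: comparing the cyclic orders.* Let $(u,v,w)$ be a corner of $K$, with $v$ of core degree at least 3. By Lemmas A.3 and C.1, $\kappa'_v(u)$ is $w$ or the mirror image of $w$ in the plane of $u$ and $v$.

If the edges at $v$ are equally spaced, this says that $\kappa'_v(u)=\kappa_v^{\pm1}(u)$. As $\kappa'_v$ is a single cycle, the sign is the same for all $u$.

Otherwise $v$ has order 2, and its two darts of any color point in opposite directions. So $\kappa'_v(u)\ne w$ forces a right angle at the corner. As the spacing is unequal, at most two corners at $v$ have right angles, and they are opposite. Exchanging their successors would split $\kappa_v$ into two cycles. Hence $\kappa'_v=\kappa_v$.

Thus $K'=K^A$, where every vertex of $A$ has at least three core edges, equally spaced. These vertices are bare. In Case 1, this is because filled corners are common to $K$ and $K'$. In Case 2, filled corners occur only at core degree 2. It follows that $M'\cong M^A$, directly in Case 1 and by Lemma A.4 in Case 2. We take $M'=M^A$.

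*Step 3: the ends of corners at $A$.* We claim that $c'=c$ on the ends of every corner at $A$, or else $M'\cong M$. This is clear in Case 1. In Case 2, the ends lie in some $E_{ij}$ or $E_{ii}$, unless the corner is in a non-triangular face of type II. At the vertices of such a face, the edges are equally spaced only when $K$ is the cube or the dodecahedron. (A medial triangle of the cuboctahedron or icosidodecahedron has angles of about $70.5^\circ$ or $63.4^\circ$, whereas equal spacing would require $60^\circ$, $90^\circ$ or $120^\circ$.) So Step 1 covers everything except the dodecahedron, where $M=K$.

In the plane dodecahedron, the ends of all corners have one color $b$. For every $b$-pair $(x_0,x_2)$ there is a neighbor $z$ of $x_0$ with $c(x_2,z)=b$, so the same holds in $M'$. Take a pentagon $x_0\dots x_4$, labeled so that $(x_0,x_1,x_2)$ is a corner of $M'$. The only neighbor of $x_0$ at distance two from $x_2$ is $x_4$. Hence $(x_2,x_3,x_4)$ is a corner of $M'$. Iterating shows that the five vertices lie all in $A$ or all outside $A$. So $A$ is empty or everything, and $M'\cong M$. In this event the empty switchable set proves the theorem.

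*Step 4: $A$ is switchable.* Let $(u,v,w)$ be a corner of $M$ with $v\in A$. Since $c'(u,w)=c(u,w)$, the map $M'$ has a corner $(u,v',w)$ with the same colors. As $\pi_v$ was reversed, $v'\ne v$. So $v'$ is the mirror image of $v$ in the plane of $u$ and $w$, and
$$\det(u,v',w)=-\det(u,v,w).$$
By (G4), $(u,v',w)$ is not a corner of $M$. Hence $v'\in A$, and $(w,v',u)$ is a corner of $M$. We have $c(u,v')=c(u,v)$ and $c(w,v')=c(w,v)$, so Theorem 4.1 supplies the automorphisms in (a).

If (b) failed, some corner on $\{u,v,w\}$ would survive in $M'$ together with $(w,v,u)$. These two corners have opposite determinants. By (1) and Lemma C.1, some independent triple of $M$ would also carry two corners with opposite determinants. This contradicts (G4). □

### C.3 PROOF OF COROLLARY 5.3

If $\mathrm{Aut}(M)$ is cyclic, then $K=\varnothing$, because $\Gamma$ is never cyclic. Proposition 4.2 then excludes twins. For the first claim, recall from Section C.1 that switchable sets consist of bare vertices.

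*Case 1: $K$ has type II and some switchable set contains a vertex $v\in P_1$.* By (2), two consecutive corners at $v$ either both have adjacent ends or both do not. So all faces at $v$ are triangles, or none is.

If all are, then $K$ is a triangulation. By (b), a switchable set contains every bare neighbor of each of its members. The bare vertices induce a connected graph, so there is only one nonempty switchable set.

If none is, then $M$ is the cube or the dodecahedron. Condition (a) gives a 4-cycle $uvwv'$, so $M$ is the cube, and switchable sets are unions of sides of its bipartition. The two sides give isomorphic maps, and $M^V\cong M$.

*Case 2: otherwise.* Let $v\in P_i$ lie in a switchable set $A$. If $E_{ij}$ is the only edge set at $P_i$, then $r_i\ge3$. The 4-cycle $uvwv'$ then forces $r_k=2$, since otherwise $E_{ij}$ is a subdivided simple graph. Whether one or two edge sets meet $P_i$, the mirror image $v'$ runs through all $E_{ii}$-neighbors of $v$. So $P_i\subseteq A$, and switchable sets are unions of classes.

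We are done if only one class occurs in switchable sets, so suppose that two do. If $K=E_{12}\cup E_{13}\cup E_{23}$, the argument for triangulations applies again. Otherwise, one of the two classes is joined to a single other class. Number the classes so that it is $P_2$, joined to $P_1$. Then $r_3=2$, and $P_3$ is absent or has core degree 2. So the second occurring class is $P_1$, and $K$ has type I.

Now $P_1$ and $P_2$ are bare, and each face has at most one $P_3$-corner. So every patch fills only one corner. A reflection in $W$ gives isomorphisms $K^{P_1\cup P_2}\to K$ and $K^{P_1}\to K^{P_2}$ that preserve dart colors. Lemma A.4 yields $M^{P_1\cup P_2}\cong M$. If $P_2$ is switchable, it also yields $M^{P_1}\cong M^{P_2}$. At most one twin remains. □

## D EXAMPLES

### D.1 PROOF OF PROPOSITION 5.4

Draw a cycle of length $2n$ on the equator, and call its alternate vertices $e_0,\dots,e_{n-1}$. Join each $e_i$ to both poles $p$ and $q$. The set $A=\{p,q\}$ is switchable. For (a), the corner $(e_i,p,e_{i+1})$ is paired with $(e_{i+1},q,e_i)$ through the half-turns about $e_i$ and $e_{i+1}$. Condition (b) holds because $e_i$ and $e_{i+1}$ are not adjacent.

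In $M^A$, a facial walk that enters $p$ from $e_i$ leaves to $e_{i-1}$, follows the equator to $e_{i-2}$, and returns to $p$. As $n$ is odd, there is one face through $p$. Likewise there is one through $q$, and there are no others. The Euler characteristic is $(2n+2)-4n+2$, so the genus is $n-1$. Every oriented embedding of this graph has an even number of faces, so this genus is maximum. □

### D.2 PROOF OF THEOREM 5.5

*Genus one.* We verify the $K_7$ pair of De Santis et al. (2026). On $\mathbb Z_7$, let $\pi_x(y)=x+3(y-x)$ and $\pi'_x(y)=x+5(y-x)$. Both maps have 14 triangular faces and hence genus one. In both, every ordered pair of distinct vertices lies in one face of each orientation and forms no corner with the other three vertices. So the initial coloring is stable, with the same multisets.

Affine maps are automorphisms, so an isomorphism could be chosen to fix $0$ and $1$. But $\pi_0^3(1)=\pi_1^2(0)=6$, whereas $\pi_0'^{\,3}(1)=6$ and $\pi_1'^{\,2}(0)=4$. So the maps are twins.

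*Genus $g\ge2$.* Let $H=\{0,\alpha,\beta,\gamma\}$ be the Klein four-group. Choose $s_1,\dots,s_g\in H$ with $s_1=\alpha$, $s_g=\beta$ and $s_i\ne s_{i+1}$. Take six vertices
$$a_h=a_{h+\alpha},\qquad b_h=b_{h+\beta},\qquad z_h=z_{h+\gamma}\qquad(h\in H).$$
For each $h$, add the edges $e_h=a_hz_h$ and $f_h=z_hb_h$. For each $i$ and $h$, add a path $p_{i,h}$ from $a_h$ to $b_{h+s_i}$ with new inner vertices. Its length is 2 for $i=1$ and 3 otherwise. Put $q_{i,h}=p_{i,h+s_i}$. Define $M$ by the cyclic orders
$$\begin{aligned}
a_h&:\ (e_h,\ p_{1,h},\dots,p_{g,h},\ e_{h+\alpha},\ p_{1,h+\alpha},\dots,p_{g,h+\alpha}),\\
b_h&:\ (f_h,\ q_{g,h},\dots,q_{1,h},\ f_{h+\beta},\ q_{g,h+\beta},\dots,q_{1,h+\beta}),\\
z_h&:\ (e_h,\ f_h,\ e_{h+\gamma},\ f_{h+\gamma}).
\end{aligned}$$
Let $A$ consist of the two $z$-vertices.

The affected triples are those with one $a$-vertex, one $b$-vertex and one $z$-vertex. Translations by $H$ are automorphisms, and they act transitively on the pairs of any two given kinds. So replacing a vertex of an affected triple by the other vertex of its kind preserves colors. It also reverses the triple's unique corner, because the two $z$-vertices order their four neighbors oppositely, alternating between $a$ and $b$. Lemma C.2 gives $M\equiv M^A$.

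Now follow a facial walk from an $a$-vertex until it next leaves an $a$-vertex. It leaves along an edge or path of the same family, with the index $h$ shifted as follows.

| Starts along | Length | Shift in $M$ | Shift in $M^A$ |
|---|---|---|---|
| $p_{1,h}$ | 4 | $s_1+\alpha=0$ | $s_1+\beta=\gamma$ |
| $e_h$ | 5 | $s_g+\alpha=\gamma$ | $s_g+\beta=0$ |
| $p_{i+1,h}$, $1\le i<g$ | at least 5 | $s_i+s_{i+1}\ne0$ | $s_i+s_{i+1}\ne0$ |

A zero shift gives four faces, and a nonzero shift gives two faces of twice the length. So both maps have $2g+4$ faces. Their Euler characteristic is $6-(8+4g)+(2g+4)=2-2g$. Only $M$ has a face of length 4, so the two maps are twins of genus $g$. □
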